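# Global Uncertainty Budgets in Continuous-Time Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), a single budget shared by all states and actions is meant to be less conservative than a rectangular uncertainty set. This paper asks how much such a budget is worth in continuous time. We consider drift perturbations on $\mathbb R^d$ with bounded amplitude and squared $L^2$ norm at most $\psi$. For ODE dynamics and $L$-Lipschitz perturbations, the worst-case cost passes from the nominal to the rectangular value at $\psi\asymp L^{-d}$. Without a Lipschitz bound, the budget has no effect. For SDE dynamics with noise level $\sigma\to0$ and $d\ge2$, the transition occurs at $\psi\asymp\sigma^2$, and we determine the limiting worst-case cost exactly throughout it. The non-rectangular inner problem reduces to a scalar convex minimisation, which involves the volume contraction of the closed loop and the collision entropy of the policy. For $d=1$, the threshold moves to $\sigma^2\log(1/\sigma)$.

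## 1 Introduction

An RMDP evaluates a policy on the least favourable model in an uncertainty set. Rectangular sets constrain each state-action pair separately and admit dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005). They also let the model be maximally wrong everywhere at once. A common remedy is a global budget on the model error.

Veeravalli, Bossens and Nitanda (2026) formulate continuous-time RMDPs, in which a static adversary adds a Lipschitz function $g(t,x,u)$ to a nominal drift. They treat ODE and SDE dynamics and contrast local budgets with a global one. They motivate non-rectangular sets by their reduced conservatism, but do not quantify the reduction.

We ask: *by how much does a global budget lower the worst-case cost of a continuous-time RMDP?* We study the mean-square budget. This is the error that regression controls, and it is a Euclidean parameter ball when $g$ is linear in orthonormal features. The difficulty is that the adversary pays for the region on which it acts, regardless of how many trajectories visit that region. It can therefore gather trajectories before steering them.

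Our results are as follows.

- For ODE dynamics, we locate the threshold between nominal and rectangular behaviour at $\psi L^d\asymp1$ (Theorem 1).
- For SDE dynamics in dimension $d\ge2$, we compute the small-noise limit of the worst-case cost for every limiting ratio $\psi/\sigma^2$ (Theorem 2). This is the main result. It allows nonlinear dynamics, stochastic policies and any continuous positive weight in the budget.
- For $d=1$, we show that the threshold is larger by a logarithmic factor (Theorem 3).
- We show that limits of robust policies minimise the limiting objective. This objective distinguishes policies with identical relaxed dynamics and costs (Section 6).

## 2 Related work

### 2.1 Non-rectangular uncertainty

Policy evaluation for general non-rectangular sets is NP-hard (Wiesemann et al., 2013). Mannor et al. (2012) reduce conservatism by limiting the number of deviations from the nominal model. Li et al. (2023) give guarantees that depend on a degree of non-rectangularity. The closest RMDP work is Kumar et al. (2025), who study a dual formulation for global $L_p$ balls in finite MDPs. They argue that these balls are less conservative because they occupy an exponentially small fraction of their rectangular hulls. We show that in continuous time the two sets can have the same worst-case cost, and we compute the difference at the scale where it appears.

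In continuous time, Hansen and Sargent (2001) charge a perturbation under the perturbed law, so gathering trajectories saves nothing. Bartl et al. (2023) obtain first-order sensitivities to small adapted perturbations of the coefficients. Our adversary is a function of the current state and action, and it changes the cost by an amount of order one.

### 2.2 Mean-square errors in ODE and SDE dynamics

The same error measure appears in generative modelling. For ODEs, Benton et al. (2024) prove a Wasserstein bound of order $\sqrt\psi\,e^{LT}$. They also observe informally that, without regularity, a flow can concentrate on a small set where the error is large. Theorem 1 finds the threshold for this mechanism in fixed dimension. For SDEs, Girsanov's theorem bounds the relative entropy by $\psi/(2\sigma^2)$ when the error is measured under the unperturbed law (Chen et al., 2023). Our upper bound localises this argument in time and in the initial state. Cao et al. (2026) and Zhou (2026) construct failures of samplers despite small mean-square errors. These works provide bounds or counterexamples. To our knowledge, the worst-case value has not been determined before.

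The Fokker–Planck equation with an $L^2$ drift also governs large deviations of the Kipnis–Marchioro–Presutti model. The use of time-reversed diffusion, at a logarithmic entropy cost, comes from that literature (Bertini et al., 2005). Heydecker (2026) constructs pathological trajectories of finite cost there for $d\ge2$. We also borrow dyadic merging from branched transport (Xia, 2003), the shift coupling of Wang (2014), and Markovian projection (Gyöngy, 1986). A special case of our limit is the search allocation problem of Koopman (1957).

## 3 Preliminaries

### 3.1 General notations

We write $|\cdot|$ for the Euclidean norm, $s_+=\max(s,0)$, and $C_c$ for the continuous functions of compact support. Constants $C$ may change between lines. They never depend on $\sigma$, $\psi$, $L$ or $g$.

### 3.2 Continuous-time setting

The action set $\mathcal U\subset\mathbb R^{d_u}$ is compact and carries a finite reference measure $du$. A policy has density $\pi=\pi_\theta(u\mid t,x)$. For a function $F(t,x,u)$, let $F^\pi=\int F\pi\,du$. Given nominal dynamics $\bar f$, put $b=\bar f^\pi$. We use the relaxed dynamics of Veeravalli et al. (2026), with additive noise of level $\sigma\ge0$:

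$$
dX_t=\big(b+g^\pi\big)(t,X_t)\,dt+\sigma\,dW_t,\qquad
J_\sigma(\theta,g)=\mathbf E\Big[\int_0^T r^\pi(t,X_t)\,dt+R(X_T)\Big].
$$

Taking $\mathcal U$ to be a single point, with the feedback absorbed into $\bar f$ and $r$, covers deterministic policies under action-independent perturbations. The policy is fixed until Section 6.

### 3.3 General assumptions

The budget will be measured with a weight $q(t,x,u)$, such as the density of the training data. We assume:

1. $\bar f$ and $r$ are continuous.
2. $\pi$, $b$, $\nabla_xb$, $r^\pi$ and $R$ are bounded and Lipschitz.
3. $q$ is continuous and positive.
4. $X_0$ has a density $\rho_0$.

### 3.4 Budgeted uncertainty sets

Fix an amplitude $a>0$. For $\psi\in(0,\infty]$, define

$$
\mathcal G_\psi=\Big\{g\text{ Lipschitz}:\ |g|\le a,\ \ \|g\|_q^2:=\iiint|g|^2q\,du\,dx\,dt\le\psi\Big\},\qquad
\Phi_{\sigma,\psi}=\sup_{g\in\mathcal G_\psi}J_\sigma(\theta,g).
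$$

Let $\mathcal G_{\psi,L}$ consist of the members that are $L$-Lipschitz in $x$. At each $(t,x,u)$, the members of $\mathcal G_\psi$ take every value in the ball of radius $a$. Thus $\mathcal G_\infty$ is the rectangular hull of $\mathcal G_\psi$ within the Lipschitz functions.

Let $\varphi_t$ be the flow of $\dot y=b(t,y)$, and let $V(t,y)$ be its cost-to-go. Let $V^+(t,y)$ be the largest cost-to-go of $\dot y=b(t,y)+v_t$ over measurable controls with $|v_t|\le a$. Both functions are bounded and Lipschitz. By Grönwall's inequality, reducing $a$ by $\eta$ reduces $V^+$ by at most $C\eta$. The nominal and rectangular values are

$$
J^{\rm nom}=\int V(0,x)\rho_0(x)\,dx,\qquad J^{\rm rect}=\int V^+(0,x)\rho_0(x)\,dx .
$$

## 4 Worst-case cost for ODE dynamics

**Theorem 1 (Threshold for ODE dynamics).** *Let $d\ge1$, and let $\psi>0$ and $L\ge1$ vary.*

*a) If $\psi L^d\to0$, then $\sup_{g\in\mathcal G_{\psi,L}}J_0(\theta,g)\to J^{\rm nom}$.*

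*b) If $L\to\infty$ and $\psi L^d\to\infty$, then $\sup_{g\in\mathcal G_{\psi,L}}J_0(\theta,g)\to J^{\rm rect}$.*

*In particular, $\Phi_{0,\psi}=J^{\rm rect}$ for every $\psi>0$.*

**Proof:** For a), the field $g^\pi$ is $CL$-Lipschitz. If its norm is $M$ at a point, its norm is at least $M/2$ on a ball of radius $M/(CL)$. Hence, for compact $K$,

$$
\int_0^T\sup_K|g^\pi(t,\cdot)|^{d+2}\,dt\le C_K\psi L^d .
$$

Speeds are bounded, so Grönwall's inequality shows that every trajectory converges to the nominal one.

For b), the supremum is at most $J^{\rm rect}$. Fix a small negative power of two, $\eta$. We construct an action-independent $g$ with Lipschitz constant $C_\eta L$ and $\|g\|_q^2\le C_\eta L^{-d}$, whose cost for large $L$ is at least $J^{\rm rect}-C\eta^{1/(d+1)}$. Replacing $L$ by $L/C_\eta$ then proves b). Measurability in $t$ suffices, since mollifying in $t$ preserves these bounds and approximates the trajectories.

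**Step 1: Gathering the trajectories.** Work in the coordinate $y=\varphi_t^{-1}(x)$. A velocity field $v(t,y)$ is realised by $g(t,\varphi_t(y))=\nabla\varphi_t(y)v(t,y)$, which changes the bounds below only by constants.

Let $K$ be a finite union of dyadic cubes of side $\eta$, with initial probability at least $1-\eta$. Choose a power of two $\ell_0\in[L^{-d}/2,L^{-d}]$. For $0\le j\le n$, where $2^n\ell_0=\eta$, put

$$
\ell_j=2^j\ell_0,\qquad s_j=\max\{\ell_j^{1/(d+1)},L^{-1/2}\},\qquad r_j=\ell_j/(Ls_j).
$$

Shrink each dyadic cube of side $\ell_0$ in $K$ about its centre by a factor $1-\eta'$, and track the points in the shrunken cubes. By absolute continuity, some $\eta'>0$ independent of $L$ leaves them probability at least $1-2\eta$.

Stage $j$ runs for local time $s\in[0,s_j-1/L]$. A tracked point in a dyadic cube of side $\ell_j$ and centre $z$ receives velocity $-(y-z)/(s_j-s)$. It moves at a constant speed of at most $C\ell_j/s_j=CLr_j$ and finishes within $Cr_j$ of $z$.

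Tracked points in different cubes remain $\ell_j/C_\eta$ apart, so this velocity is $C_\eta L$-Lipschitz on the tracked set. Extend it coordinatewise with the same bounds, and cut it off linearly at distance $r_j$ from that set. The result is still $C_\eta L$-Lipschitz.

**Step 2: The budget for gathering.** Stage $0$ uses budget at most $C_\eta\ell_0^2/s_0\le C_\eta L^{-d}$. In stage $j\ge1$ there are at most $C_\eta\ell_j^{-d}$ clusters, each of radius at most $Cr_{j-1}\le Cr_j$. That stage uses at most

$$
C_\eta s_j(\ell_j/s_j)^2(r_j/\ell_j)^d=C_\eta L^{-d}\ell_j^2s_j^{-d-1}\le C_\eta L^{-d}\ell_j .
$$

These bounds sum to $C_\eta L^{-d}$. Speeds are at most $C\eta^{d/(d+1)}$, so $|g|\le a$ for small $\eta$. For large $L$, all stages end before a fixed time $t_\eta=C\eta^{1/(d+1)}$. Set $g=0$ for the remaining time until $t_\eta$. Each tracked point has then moved by at most $C\eta$ in $y$, and lies within $C/L$ of one of finitely many centres that do not depend on $L$.

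**Step 3: Steering the clusters.** Return to the original coordinates. From each centre, choose a trajectory $\zeta_i$ that maximises the cost with amplitude $a-\eta$. Add $(t-t_\eta)e_i$, with $|e_i|\le\eta/C$, to make these trajectories disjoint. For $d\ge2$, almost every choice works, because the excluded values of $e_i-e_j$ lie on a locally Lipschitz curve. For $d=1$, first let optimal trajectories coalesce when they meet, and then take the $e_i$ increasing.

Set $g=\dot\zeta_i-b(t,\zeta_i)$ within distance $C'/L$ of $\zeta_i$, and cut it off linearly at distance $2C'/L$. For large $C'$, Grönwall's inequality keeps each cluster in the inner tube. For large $L$, the tubes are disjoint and use budget $C_\eta L^{-d}$. Each tracked initial state $x$ incurs cost at least $V^+(0,x)-C\eta^{1/(d+1)}$. $\square$

## 5 Worst-case cost for SDE dynamics

Noise gives the gathering step a positive price. To state it, define

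$$
\bar q(t,y)=\Big(\int\frac{\pi(u\mid t,y)^2}{q(t,y,u)}\,du\Big)^{-1}.
$$

This function is continuous and positive, and Cauchy–Schwarz gives

$$
\bar q\,|g^\pi|^2\le\int|g|^2q\,du. \tag{1}
$$

Along the nominal trajectory from $x$, define the *gain* and the *price*

$$
\Delta_t(x)=(V^+-V)(t,\varphi_t(x)),\qquad
\omega_t(x)=\bar q(t,\varphi_t(x))\det\nabla\varphi_t(x).
$$

The gain is nonincreasing in $t$, because the adversary can always wait, and $\Delta_T=0$. For $\lambda>0$ and $0\le\kappa<\infty$, put

$$
G(\lambda)=\int_{\mathbb R^d}\int_0^\infty\max_{0\le t\le T}\big(e^{-c}\rho_0(x)\Delta_t(x)-\lambda\omega_t(x)\big)_+\,dc\,dx,
\qquad
\Gamma(\kappa)=\inf_{\lambda>0}\{\lambda\kappa+G(\lambda)\}.
$$

The function $G$ is convex, and $\Gamma(0)=0$ by dominated convergence. Set $\Gamma(\infty)=J^{\rm rect}-J^{\rm nom}$.

**Theorem 2 (Exact small-noise value of a global budget).** *Let $d\ge2$, let $\sigma\downarrow0$, and suppose that $\psi_\sigma/(2\sigma^2)\to\kappa\in[0,\infty]$. Then*

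$$
\boxed{\ \Phi_{\sigma,\psi_\sigma}\longrightarrow J^{\rm nom}+\Gamma(\kappa).\ }
$$

The formula can be read as follows. By spending $2\sigma^2c\,\omega_t(x)\,dx$ at time $t$, the adversary captures a fraction $1-e^{-c}$ of the remaining trajectories that started in $dx$. It then steers them at negligible expense and gains $\Delta_t(x)$ on each. Section 5.1 shows that no adversary does better, and Section 5.2 constructs one that does as well.

### 5.1 Upper bound

Let $\mathbf P^g_x$ be the law of the path started at $x$. Let $\tau$ be the first time that $|X_t-\varphi_t(x)|\ge\sigma^{1/3}$, with $\tau=\infty$ if there is none. By Girsanov's theorem, the relative entropy of $\mathbf P_x^0$ with respect to $\mathbf P_x^g$ on $[0,t]$ is

$$
\mathcal H_t(x)=\frac1{2\sigma^2}\mathbf E^0_x\int_0^t|g^\pi(s,X_s)|^2ds .
$$

**Lemma 1 (Local entropy bounds).** *Let $d\ge1$ and let $K$ be compact. As $\sigma\to0$, uniformly in $g\in\mathcal G_\infty$, $x$ and $t$,*

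$$
\mathbf P_x^g(\tau>t)\ge\exp\big(-(1+o(1))\mathcal H_t(x)-o(1)\big), \tag{2}
$$

$$
\int_K\int_0^T\omega_t(x)\,d\mathcal H_t(x)\,dx\le(1+o(1))\frac{\|g\|_q^2}{2\sigma^2}+o(1). \tag{3}
$$

**Proof:** The event $\Omega_\sigma=\{\sup_t|W_t|\le\sigma^{-1/2}\}$ has probability $1-o(\sigma^2)$. On it, the unperturbed solution $X^x$ stays within $C\sigma^{1/2}$ of $\varphi_t(x)$. Thus $p=\mathbf P_x^0(\tau>t)$ tends to $1$ uniformly. Data processing gives

$$
\mathcal H_t(x)\ge-p\log\mathbf P_x^g(\tau>t)+p\log p+(1-p)\log(1-p),
$$

which proves (2).

For a fixed Brownian path, $x\mapsto X_t^x$ is a diffeomorphism with Jacobian $\exp\int_0^t\operatorname{div}b(s,X_s^x)\,ds$. On $\Omega_\sigma$, uniformly for $x\in K$,

$$
\omega_t(x)\le(1+o(1))\,\bar q(t,X_t^x)\det\nabla X_t^x .
$$

Changing variables and using (1) therefore bounds $\int_0^T\int_K\omega_t|g^\pi(t,X_t^x)|^2dx\,dt$ by $(1+o(1))\|g\|_q^2$. Off $\Omega_\sigma$, this integral is bounded by a constant. Taking expectations proves (3). $\square$

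**Proof of Theorem 2, upper bound:** Before $\tau$, compare the path with $\varphi_t(x)$. After $\tau$, compare it with the ODE started at $\varphi_\tau(x)$ and driven by $v_s=g^\pi(s,X_s)$. The cost of the path is at most

$$
V(0,x)+\Delta_{\tau\wedge T}(x)+C\sigma^{1/3}+C\sigma\sup_t|W_t| .
$$

Since $\Delta_t\le\Delta_0$, this settles $\kappa=\infty$.

For finite $\kappa$, (2) implies $\mathbf P_x^g(\tau\le t)\le1-e^{-\mathcal H_t(x)}+o(1)$ uniformly. Integration by parts gives

$$
\mathbf E_x^g\Delta_{\tau\wedge T}=\int_0^T\mathbf P_x^g(\tau\le t)(-\partial_t\Delta_t)\,dt
\le\int_0^T\Delta_te^{-\mathcal H_t}\,d\mathcal H_t+o(1).
$$

For every $\lambda>0$, the substitution $c=\mathcal H_t$ gives

$$
\int_0^T\big(e^{-\mathcal H_t}\rho_0\Delta_t-\lambda\omega_t\big)\,d\mathcal H_t
\le\int_0^\infty\max_s\big(e^{-c}\rho_0\Delta_s-\lambda\omega_s\big)_+\,dc .
$$

Integrating over $K$ and applying (3), we obtain

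$$
\limsup_{\sigma\to0}\Phi_{\sigma,\psi_\sigma}\le J^{\rm nom}+\lambda\kappa+G(\lambda)+C\int_{K^c}\rho_0 .
$$

Let $K$ increase to $\mathbb R^d$ and minimise over $\lambda$. $\square$

### 5.2 Lower bound

We use four lemmata, proved in Appendix A. The first identifies $\Gamma$ with an allocation problem.

A *plan* consists of times $0\le t_1<\dots<t_n<T$ and nonnegative functions $c_1,\dots,c_n\in C_c(\mathbb R^d)$. With $S_0=0$ and $S_k=c_1+\dots+c_k$, its gain and expense are

$$
\mathcal A=\int\rho_0\sum_k(e^{-S_{k-1}}-e^{-S_k})\Delta_{t_k}\,dx,\qquad
\mathcal B=\int\sum_kc_k\omega_{t_k}\,dx .
$$

**Lemma 2 (Primal form).** *For $0<\kappa\le\infty$, $\Gamma(\kappa)$ is the supremum of $\mathcal A$ over plans with $\mathcal B<\kappa$.*

The second lemma lets us design the adversary with memory and private randomness.

**Lemma 3 (Markov realisation).** *Let $\sigma>0$, let $\gamma$ be bounded and progressively measurable, and let*

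$$
dX_t=(b(t,X_t)+\gamma_t)\,dt+\sigma\,dW_t,\qquad X_0\sim\rho_0. \tag{4}
$$

*Suppose that a compactly supported Borel function $g$ satisfies $|g|\le a$, $\|g\|_q^2<\psi$, and $g^\pi(t,y)=\mathbf E[\gamma_t\mid X_t=y]$ almost everywhere. Then $\Phi_{\sigma,\psi}$ is at least the expected cost of (4).*

**Lemma 4 (Steering).** *Fix $\eta>0$, and let $w\to0$ with $w/(\sigma^2\log(1/\sigma))\to\infty$. Let $\zeta$ be a Lipschitz curve with $|\dot\zeta-b(t,\zeta)|\le a-3\eta$. From a stopping time at which $|X-\zeta|\le w/2$, apply*

$$
\gamma_t=\dot\zeta_t-b(t,X_t)-(\eta/w)(X_t-\zeta_t)
$$

*until $|X-\zeta|$ reaches $w$, and $\gamma_t=0$ afterwards. Then $|\gamma|\le a-2\eta+o(1)$. The probability of reaching $w$ by time $T$ tends to zero, uniformly in $\zeta$.*

The last lemma provides the gathering drift. Fix the scales

$$
\delta=\sigma^{1/5},\quad m=\sigma^{4/5},\quad \ell=\sigma^{6/5},\quad w=\sigma^{19/10},\quad w_0=\sigma^{39/20}.
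$$

Let $\chi(y)$ be proportional to $\exp(-\operatorname{dist}(y,\ell\mathbb Z^d)/w_0)$, with mean one over a period cell. For nonnegative $\beta\in C_c$, put $\beta^+(y)=\sup_{|z-y|\le\sqrt\delta}\beta(z)$.

**Lemma 5 (Gathering).** *Fix $t_0<T$. For $t\in[t_0,t_0+\delta]$, let $h(t,y)=\mathbf E^0[\chi(X_{t_0+\delta})\mid X_t=y]$. As $\sigma\to0$:*

*a) eventually $0<h\le\sigma^{-d}$ and $\sigma^2|\nabla\log h|\le C\sigma^{1/20}$;*

*b) $h(t_0,\cdot)\to1$ uniformly;*

*c) for each nonnegative $\beta\in C_c$,*

$$
\limsup\ \frac{\sigma^2}2\int_{t_0}^{t_0+\delta}\!\!\int\bar q\,\Big(\frac{\beta^+|\nabla h|}{1+\beta^+h}\Big)^2dy\,dt\le\int\bar q(t_0,y)\log(1+\beta(y))\,dy .
$$

**Proof of Theorem 2, lower bound:** For $\kappa=0$, take $g=0$. Otherwise, fix a plan with $\mathcal B<\kappa$ and fix $0<\eta<a/4$. Define $\beta_k(\varphi_{t_k}(x))=e^{c_k(x)}-1$, and let $h_k$ be the function of Lemma 5 for $t_0=t_k$. For small $\sigma$, the windows $[t_k,t_k+\delta]$ are disjoint and end before $T$.

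**Step 1: Selection and gathering.** We construct a process (4). A path has $\gamma=0$ until it is selected. At time $t_k$, a path not yet selected and located at $z$ is selected with probability

$$
\frac{\beta_k(z)h_k(t_k,z)}{1+\beta_k(z)h_k(t_k,z)} .
$$

It then receives the gathering drift $\gamma_t=\sigma^2\nabla\log h_k(t,X_t)$ during the window. We abandon it, setting $\gamma=0$ permanently, if it moves a distance $\sqrt\delta$ from $z$ during the window, or if it ends the window farther than $w/2$ from $\ell\mathbb Z^d$.

The first event has vanishing probability because the drift is bounded. Without abandonment, a selected path has density $h_k(t,X_t)/h_k(t_k,z)$ with respect to the unperturbed law on $[t_k,t]$, by Itô's formula and Girsanov's theorem. By Lemma 5, the second event then has probability at most $2\sigma^{-d}e^{-w/(2w_0)}$, which also vanishes.

**Step 2: Merging and steering.** Suppose a selected path completes the window within $w/2$ of $z_1\in\ell\mathbb Z^d$. Let $z_2$ be a nearest point of $m\mathbb Z^d$ to $z_1$. For each such $z_2$, fix one ODE trajectory $y^{z_2}$ from $(t_k+\delta,z_2)$ with control amplitude at most $a-4\eta$ and cost at least $V^+(t_k+\delta,z_2)-C\eta$. Steer the path by Lemma 4 along

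$$
\zeta_t=y^{z_2}_t+\Big(1-\frac{\eta(t-t_k-\delta)}{\sqrt d\,m}\Big)_+(z_1-z_2).
$$

This curve is admissible, since $|\dot\zeta-b(t,\zeta)|\le a-4\eta+\eta/2+Cm$.

There are $O(\ell^{-d})$ such curves, all in a fixed compact set. After time $O(m)$, they have merged into $O(m^{-d})$ curves. The union of their tubes of radius $w$ has space-time volume

$$
O\big(m(w/\ell)^d+(w/m)^d\big)=O(\sigma^{11/5})=o(\sigma^2). \tag{5}
$$

This is the only use of $d\ge2$.

**Step 3: The cost.** An unselected path from $x$ converges in probability to $\varphi_t(x)$. By Lemma 5b, its probability of selection at step $k$ tends to $e^{-S_{k-1}(x)}-e^{-S_k(x)}$. Outside an event of vanishing probability, a path selected at step $k$ has cost at least $V(0,x)+\Delta_{t_k}(x)-C\eta-o(1)$. By dominated convergence, the expected cost is at least

$$
J^{\rm nom}+\mathcal A-C\eta-o(1). \tag{6}
$$

**Step 4: The budget.** Split $\gamma=\gamma^{\rm ga}+\gamma^{\rm st}$ into its gathering and steering parts. Let $v^{\rm ga}$ and $v^{\rm st}$ be their conditional expectations given $X_t=y$. The field $v^{\rm st}$ vanishes outside the tubes and has norm at most $a-2\eta+o(1)$.

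To bound $v^{\rm ga}$, fix $t$ in window $k$. Let $\nu$ be the subprobability law of $X_{t_k}$ on the event of no earlier selection. Let $P(z,dy)$ be the unperturbed transition kernel from $t_k$ to $t$. Paths that remain unselected contribute

$$
M(dy)=\int\frac{\nu(dz)}{1+\beta_k(z)h_k(t_k,z)}\,P(z,dy)
$$

to the law of $X_t$. For selected paths, the factor $h_k(t_k,z)$ in the selection probability cancels the denominator of the density in Step 1. Paths still being gathered also satisfy $\beta_k(z)\le\beta_k^+(X_t)$. They therefore contribute at most $\beta_k^+(y)h_k(t,y)M(dy)$.

Given $X_t=y$, the probability of being gathered is thus at most $\beta_k^+h_k/(1+\beta_k^+h_k)$, and

$$
|v^{\rm ga}|\le\sigma^2\frac{\beta_k^+|\nabla h_k|}{1+\beta_k^+h_k}. \tag{7}
$$

Choose versions for which these bounds hold everywhere, and set

$$
g=v^{\rm ga}\,\frac{\bar q\,\pi}{q}+v^{\rm st}.
$$

Then $g^\pi=v^{\rm ga}+v^{\rm st}$, and $g$ is supported in a fixed compact set. Lemma 5a gives $|g|\le a$ for small $\sigma$. The first summand has squared norm $\iint\bar q|v^{\rm ga}|^2$. By (5), the second has squared norm $o(\sigma^2)$. Lemma 5c and (7) now give

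$$
\limsup\frac{\|g\|_q^2}{2\sigma^2}\le\sum_k\int\bar q(t_k,y)\log(1+\beta_k(y))\,dy=\mathcal B<\kappa ,
$$

where the equality uses $y=\varphi_{t_k}(x)$. By Lemma 3, (6) is a lower bound on $\Phi_{\sigma,\psi_\sigma}$. Let $\sigma\to0$, then $\eta\to0$, and apply Lemma 2. $\square$

**Remark 1.** If the initial law is $\rho_0\,dx+\nu_s$ with $\nu_s$ singular, the excess over the nominal cost tends to $\Gamma(\kappa)+\int\Delta_0\,d\nu_s$ for $\kappa>0$, with $\Gamma(\infty)=\int\rho_0\Delta_0$. The upper bound follows from $\Delta_t\le\Delta_0$. For the lower bound, Steps 1–4 do not use a density. Add to the plan, at time $0$, a function that is large on a compact null set carrying most of $\nu_s$ and has arbitrarily small expense. In particular, a deterministic initial state gives the rectangular value for every $\kappa>0$.

### 5.3 Scalar states

On a line, a moving trap must cross the trajectories in its way. This changes the threshold.

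**Theorem 3 (Threshold in dimension one).** *Let $d=1$ and $\sigma\downarrow0$. If $\psi_\sigma/(\sigma^2\log(1/\sigma))\to0$, then $\Phi_{\sigma,\psi_\sigma}\to J^{\rm nom}$. If this ratio tends to infinity, then $\Phi_{\sigma,\psi_\sigma}\to J^{\rm rect}$.*

**Proof:**

**Small budgets.** Take any $g=g_\sigma\in\mathcal G_{\psi_\sigma}$ and put $Y_t=\varphi_t^{-1}(X_t)$. It suffices to prove that $\sup_t|Y_t-x|\to0$ in $\mathbf P_x^g$-probability for every $x$. By symmetry, suppose instead that $\mathbf P_x^g(\max_tY_t\ge x+D)\ge p$ along a subsequence, for some $D,p>0$.

Let $N=\lfloor\sigma^{-1/4}\rfloor$ and $y_i=x+iD/N$. Let $T_i$ be the hitting time of $y_i$. The events $\{T_i\le T<T_{i+1}\}$, $0\le i<N$, are disjoint, so at least half have probability at most $2/N$. Fix such an $i$.

For $y<y_{i+1}$, let $F(t,y)$ be the probability that $Y$, started at $(t,y)$, fails to reach $y_{i+1}$ by time $T$. This function is continuous because the noise is nondegenerate. Put $\epsilon=4/(Np)$. Apply the strong Markov property at the first $t\in[T_i,T_{i+1})$ with $F(t,Y_t)\ge\epsilon$. The probability that such a time exists is at most $2/(N\epsilon)=p/2$. Hence there is a deterministic continuous curve from $y_i$ to $y_{i+1}$, defined on a subinterval of $[0,T]$, along which $F<\epsilon$ before its endpoint.

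Now start at any $x'$ in the middle third of $[y_i,y_{i+1}]$. A path with $\tau>T$ stays inside this interval. It must meet the curve and afterwards fail to reach $y_{i+1}$. The strong Markov property gives $\mathbf P^g_{x'}(\tau>T)\le\epsilon$.

By (2), $\mathcal H_T(x')\ge\frac15\log(1/\sigma)$ for small $\sigma$, on a subset of $[x,x+D]$ of length at least $D/6$. Since $\omega$ is bounded below there, (3) contradicts the assumption on $\psi_\sigma$.

**Large budgets.** Choose $w$ with $\sigma^2\log(1/\sigma)\ll w\ll\min(\psi_\sigma,1)$. Fix a small $\eta$, and let $c=1/\sup|\partial_x\varphi_t|$. Take finitely many disjoint intervals $(x_i,x_i+c\eta^2)$ with total initial probability at least $1-\eta$. Define $\zeta^i_t=\varphi_t(x_i+c\eta t)$ for $t\le\eta$. Continue this curve with control amplitude at most $a-3\eta$ and cost within $C\eta$ of $V^+$.

An unperturbed path from interval $i$ meets $\zeta^i$ by time $\eta$ with probability tending to one. From that meeting onwards, steer it by Lemma 4. The conditional drift is supported on tubes of area $O(w)=o(\psi_\sigma)$. Lemma 3 gives $\liminf\Phi_{\sigma,\psi_\sigma}\ge J^{\rm rect}-C\eta$. The matching upper bound from Section 5.1 holds in every dimension. $\square$

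## 6 Consequences for policy optimisation

We restore the policy parameter and write $F_\kappa(\theta)=J^{\rm nom}(\theta)+\Gamma_\theta(\kappa)$.

**Corollary 1 (Limit of the robust problem).** *In Theorem 2, let $\theta$ range over a compact set $\Theta$. Suppose that Assumption 2 holds uniformly, and that $\theta\mapsto(\pi,b,r^\pi)$ is continuous in the supremum norm. Then $\inf_\Theta\Phi_{\sigma,\psi_\sigma}\to\min_\Theta F_\kappa$. Every limit point of $o(1)$-optimal robust parameters minimises $F_\kappa$.*

**Proof:** By compactness and Theorem 2, it suffices to show that $\liminf\Phi_{\sigma,\psi_\sigma}(\theta_\sigma)\ge F_\kappa(\theta)$ whenever $\theta_\sigma\to\theta$. Use the plan, the functions $\beta_k$ and the curves $\zeta$ belonging to $\theta$. Define $h_k$, the process (4) and $g$ using $\theta_\sigma$. The proof of Lemma 5 uses only uniform bounds on $b$, and $\bar q_{\theta_\sigma}\to\bar q_\theta$ locally uniformly. The difference $b_{\theta_\sigma}-b_\theta$ adds $o(1)$ to the steering drift. Steps 1–4 therefore apply. $\square$

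**Corollary 2 (Structure of the limiting objective).** *Suppose that $J^{\rm rect}>J^{\rm nom}$ and $0<\kappa<\infty$.*

*a) If $\omega_t\ge\omega_0$ for all $t$, then*

$$
\Gamma(\kappa)=\int(\rho_0\Delta_0-\lambda\omega_0)_+\,dx,\qquad\text{where}\quad
\int\omega_0\Big(\log\frac{\rho_0\Delta_0}{\lambda\omega_0}\Big)_+dx=\kappa .
$$

*b) Let $\pi$ and $\pi'$ have the same averaged drift and running cost. Suppose that $\pi'=q\,(\alpha_0+\alpha_1r+p^{\mathsf T}\bar f)_+$, with coefficients depending on $(t,x)$. Then $\Gamma_{\pi'}(\kappa)\le\Gamma_\pi(\kappa)$.*

**Proof:** In a), the maximum defining $G$ is attained at $t=0$. Integrating in $c$ shows that the second displayed integral equals $-G'(\lambda)$, and that the first equals $G(\lambda)-\lambda G'(\lambda)$. The second integral is continuous in $\lambda$ and ranges over all positive values, so $G'(\lambda)=-\kappa$ has a solution.

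In b), put $A=\alpha_0+\alpha_1r+p^{\mathsf T}\bar f$. The matching moments give

$$
\int\frac{\pi\pi'}q\,du\ge\int\pi A\,du=\int\pi'A\,du=\int\frac{\pi'^2}q\,du .
$$

Cauchy–Schwarz yields $\int\pi^2/q\ge\int\pi'^2/q$. Thus $\pi'$ has the same gain as $\pi$ and at least as large a price. $\square$

Part a) is Koopman's allocation rule. It covers on-policy data, where $q=\rho_t\pi$ and $\rho_t$ is the nominal ODE density, since then $\omega_t=\rho_0$.

Part b) concerns policies that neither the nominal nor the rectangular objective can distinguish. For $q=1$, the factor $\bar q=1/\int\pi^2du$ is the exponential of the collision entropy. The preferred densities are truncated affine functions of a Hamiltonian, of the kind that Tsallis regularisation produces in discrete time (Lee et al., 2018).

**Example 1 (Contracting feedback).** Let $d\ge2$, let $\mathcal U$ be a point of unit mass, and let $q=1$. Take $b=-kx$, $r=0$ and $R=x_1$, cut off outside a large ball. Let $X_0$ be uniform on the unit cube. Then $\omega_t=e^{-dkt}$ and $\Delta_t=a(1-e^{-k(T-t)})/k$. Spending the whole budget at time $T/2$ in Lemma 2 gives

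$$
\frac{\Gamma(\kappa)}{\Gamma(\infty)}\ge\big(1-e^{-kT/2}\big)\Big(1-\exp\big(-\kappa e^{dkT/2}\big)\Big).
$$

For each $\kappa>0$, this tends to one as $k\to\infty$. Strong feedback reduces the rectangular loss, but it also gathers the trajectories, so the budget removes almost none of the loss that remains.

## 7 Limitations

Theorem 2 is a limit in fixed dimension and gives no convergence rate. It assumes additive isotropic noise, relaxed dynamics and policies of fixed regularity. Its adversaries have Lipschitz constants that grow as $\sigma\to0$. For a fixed network architecture, the formula is therefore an asymptotic upper bound that need not be attained. Evaluating it requires the ordinary optimal control value $V^+$. Theorems 1 and 3 locate their thresholds but do not give the value inside the critical window. We report no experiments.

## 8 AI Use Statement

An AI system wrote this paper, including its proofs. The proofs have not been formally verified.

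## 9 Conclusion

In continuous time, the protection offered by a global mean-square budget depends on the regularity of the perturbations or on the noise. With neither a Lipschitz bound nor noise, the budgeted set is exactly as conservative as its rectangular hull. With small noise and at least two state dimensions, the worst-case cost has an explicit limit. That limit shows how volume contraction and action randomisation determine the price that the adversary pays.

## A Supporting lemmata

### A.1 Proof of Lemma 2

For $\kappa=\infty$, use $t_1=0$ with $c_1$ large on a large ball. For finite $\kappa$, let $v(\kappa)$ be the supremum in the lemma. With $t_{n+1}=T$, summation by parts gives

$$
\mathcal A=\int\rho_0\sum_k(1-e^{-S_k})(\Delta_{t_k}-\Delta_{t_{k+1}})\,dx. \tag{8}
$$

Thus $\mathcal A$ is concave in $(c_k)$. Any two plans can be placed on a common grid, so $v$ is concave, nondecreasing and bounded. Concave duality gives

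$$
v(\kappa)=\inf_{\lambda>0}\big\{\lambda\kappa+\sup(\mathcal A-\lambda\mathcal B)\big\}.
$$

It remains to identify the inner supremum with $G(\lambda)$. For every plan,

$$
\mathcal A-\lambda\mathcal B=\int\sum_k\int_{S_{k-1}}^{S_k}(e^{-c}\rho_0\Delta_{t_k}-\lambda\omega_{t_k})\,dc\,dx\le G(\lambda).
$$

Conversely, let $G_n$ be $G(\lambda)$ with the maximum restricted to a grid $t_1,\dots,t_n$. By dominated convergence, $G_n\to G(\lambda)$ as the mesh vanishes. Let $E_k(x)$ be the set of $c\ge0$ for which the restricted maximum is positive and is first attained at $k$. Let $c_k(x)$ be its Lebesgue measure. Then

$$
\int_{E_1\cup\dots\cup E_k}e^{-c}\,dc\le1-e^{-S_k},
$$

so (8) gives $\mathcal A-\lambda\mathcal B\ge G_n\ge0$ for these measurable functions. In particular, $c_k\in L^1(\omega_{t_k}dx)$. Approximate each $c_k$ by nonnegative functions in $C_c$, in this norm and almost everywhere. Both $\mathcal A$ and $\mathcal B$ converge. $\square$

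### A.2 Proof of Lemma 3

We use the following case of the mimicking theorem (Gyöngy, 1986; Brunick and Shreve, 2013, Corollary 3.7). If $dX_t=\alpha_t\,dt+\sigma\,dW_t$ with $\alpha$ bounded and progressively measurable, then the SDE with drift $\mathbf E[\alpha_t\mid X_t=y]$ and noise level $\sigma$ has a weak solution with the same one-time marginals as $X$.

For $\sigma>0$, Girsanov's theorem gives uniqueness in law, and shows that the marginals at positive times are equivalent to Lebesgue measure. The drift $b+g^\pi$ therefore produces the same expected cost as (4).

Choose smooth $g_j$ with $|g_j|\le a$, a common compact support, and $g_j\to g$ in $L^2$ and almost everywhere. Eventually $g_j\in\mathcal G_\psi$. The relative entropy of the law under $g$ with respect to the law under $g_j$ is

$$
\frac1{2\sigma^2}\mathbf E^g\int_0^T|g^\pi-g_j^\pi|^2(t,X_t)\,dt .
$$

It tends to zero by dominated convergence. The cost is bounded, so Pinsker's inequality completes the proof. $\square$

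### A.3 Proof of Lemma 4

The amplitude bound follows from $|b(t,X)-b(t,\zeta)|\le Cw$. Put $Z=X-\zeta$ and $k=\eta/w$. Until exit, $dZ=-kZ\,dt+\sigma\,dW$. The generator sends $F(z)=\exp(k|z|^2/(2\sigma^2))$ to $kF(d/2-\log F)\le ke^{d/2}$. Optional stopping bounds the exit probability by

$$
e^{-\eta w/(2\sigma^2)}\big(e^{\eta w/(8\sigma^2)}+kTe^{d/2}\big).
$$

This tends to zero, because $k\le\sigma^{-2}$ eventually and $w/\sigma^2\gg\log(1/\sigma)$. $\square$

### A.4 Proof of Lemma 5

Write $t_1=t_0+\delta$, and let $X$ be the unperturbed diffusion.

**a) Pointwise bounds.** The normalisation gives $\sup\chi\le C(\ell/w_0)^d\le\sigma^{-d}$ for small $\sigma$. Two solutions driven by the same Brownian motion separate by a factor of at most $e^{C\delta}$. Since $\log\chi$ is $w_0^{-1}$-Lipschitz, $\log h(t,\cdot)$ is $e^{C\delta}w_0^{-1}$-Lipschitz.

**b) The initial value.** Start at $(t_0,y)$ and fix $e\in[0,\ell]^d$. The process $X_t+(t-t_0)e/\delta$ has a drift that differs from $b$ by at most $C\ell/\delta$. Its law has a Girsanov density $M_e$ with respect to the law of $X$. The exponent has quadratic variation at most $C\ell^2/(\sigma^2\delta)=C\sigma^{1/5}$. The Burkholder–Davis–Gundy inequality gives $\|M_e-1\|_{L^p}\le C_p\sigma^{1/10}$ for finite $p\ge2$.

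Average the identity $\mathbf E\chi(X_{t_1}+e)=\mathbf E[M_e\chi(X_{t_1})]$ over $e$. By periodicity, the left side averages to one. Hölder's inequality with $p=20d$ gives

$$
|1-h(t_0,y)|\le C\sigma^{1/10}(\sup\chi)^{1/p}h(t_0,y)^{1-1/p}\le C\sigma^{1/20}\big(1+h(t_0,y)\big).
$$

This proves uniform convergence.

**c) The energy.** Let $\mathcal L=b\cdot\nabla+\frac{\sigma^2}2\sum_i\partial_i^2$. The function $h$ solves $(\partial_t+\mathcal L)h=0$ classically before $t_1$ and is continuous up to $t_1$. For a constant $B\ge0$, the function $U=\log(1+Bh)$ satisfies

$$
(\partial_t+\mathcal L)U=-\frac{\sigma^2}2|\nabla U|^2,\qquad 0\le U\le C_B\log(1/\sigma).
$$

Test this equation against a nonnegative $\phi\in C_c^2$, and discard the nonpositive terminal term. Using b),

$$
\frac{\sigma^2}2\iint\phi|\nabla U|^2\le\int\phi\,U(t_0,\cdot)-\iint U\mathcal L^*\phi
=\log(1+B)\int\phi+o(1), \tag{9}
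$$

because the last double integral is $O(\delta\log(1/\sigma))$.

Fix $\epsilon>0$. A sufficiently fine partition of unity provides finitely many nonnegative $\phi_j\in C_c^2$ and constants $B_j$ with the following properties for small $\sigma$:

- $\sum_j\phi_j\ge\bar q(t,\cdot)$ on the support of $\beta^+$ throughout the window;
- $\beta^+\le B_j$ on the support of $\phi_j$;
- $\sum_j\log(1+B_j)\int\phi_j\le\int\bar q(t_0,\cdot)\log(1+\beta)+\epsilon$.

The map $B\mapsto B/(1+Bh)$ is increasing. Summing (9) over $j$ and letting $\epsilon\to0$ proves c). $\square$
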